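# A short proof of the linear programming theorem for constrained discounted control of piecewise deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Costa, Dufour, and Piunovskiy on constrained discounted control of piecewise deterministic Markov processes with an uncontrolled flow. The first part of the theorem identifies the optimal cost with the value of a linear program. It assumes a bounded jump rate, a condition limiting the jumps from the boundary, and costs bounded on one side. The second part provides an optimal randomized stationary strategy whenever the problem is feasible. It assumes in addition compactness and continuity of the model, lower semicontinuous costs bounded below, and a uniformly positive probability of jumping away from the boundary. Our proof writes the equality constraint of the linear program as a balance equation for one positive kernel, which contracts an explicit weight function. In the second part this weight takes only two values, and existence follows from a vague limit and Fatou's inequality. For bounded semicontinuous costs, under the corresponding conditions on the model, the same weight yields the optimality equation of the unconstrained problem.

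**Key words.** piecewise deterministic Markov process, constrained control, discounted cost, occupation measure, linear programming

**AMS subject classifications.** Primary, 90C40; Secondary, 60J25

## 1. Introduction

A piecewise deterministic Markov process (PDMP), in the sense of Davis [7], moves along a flow $\phi$ and is interrupted by jumps of two kinds. Natural jumps occur at a rate $\lambda$, and forced jumps occur when the flow reaches the boundary. In both cases a kernel $Q$ selects the new state. We consider the problem in which $\lambda$ and $Q$ depend on an action, and a discounted cost is minimized while finitely many other discounted costs are kept below given bounds.

Costa and Dufour [5] studied this problem through the chain of post-jump locations, for strategies that make their decisions at jump times. Costa, Dufour, and Piunovskiy [6] allowed randomized, history-dependent strategies acting continuously in time, and introduced a linear program written in terms of the generator. Related programs for singular control are treated in [14]. The main result for the constrained problem is [6, Theorem 6.14]. Under the assumptions recalled in section 3, it states that the program and the control problem have the same value and that, if feasible, both have solutions.

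The purpose of this paper is to prove that theorem more simply, with all of its conclusions and no additional hypothesis (Theorem 5.4). The proof in [6], the only one known to us, has five main steps:

- an estimate on pairs of consecutive sojourn times;
- a Dynkin formula obtained from the compensator of the jumps;
- a regularity result for the cost of a stationary strategy;
- a series expansion of the occupation measures;
- a term-by-term compactness argument for that series.

We replace the Dynkin formula by an integration along one sojourn and dispense with the other four steps.

Two observations make this possible. First, the equality constraint of the program is a balance equation for a positive kernel $P$ that does not depend on the strategy. Second, there is an explicit bounded function $g\ge 1$ with $g-Pg\ge1$. This one inequality bounds the occupation measures, gives uniqueness in the balance equation, and prevents loss of mass in a vague limit. Under the hypotheses of the existence statement, $g$ is constant on the interior and constant on the boundary.

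The ingredients have a history. Our kernel combines the resolvent of the flow with uniformization [15]; see [10] for fictitious jumps in PDMPs without boundary. This combination appears in [6, section 5], where it is used only for the unconstrained problem, together with a bounding function that is a precursor of $g$. A balance equation with a signed kernel is [6, Lemma 6.11]. Weighted contractions go back to Veinott [16] and Wessels [17], and continuous weights are used in [8]. Recovering a stationary strategy by disintegration is the method of Borkar [4]. In discrete time, existence is commonly derived from compactness of the set of strategic measures, as in [9]. We borrow instead a device from the theory of invariant measures of Feller chains (see [12]): a vague limit satisfies an inequality, which a count of mass turns into an equality. Our contribution is the weight $g$ and the way it lets these ideas replace the steps listed above.

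Sections 2 and 3 recall the model, the problems, and the assumptions. Section 4 constructs $P$ and $g$, and section 5 completes the proof of the main theorem. Section 6, which is not needed for that proof, recovers the results of [6] on the unconstrained problem. The one exception there concerns Borel $\delta$-optimal selectors, for which an extra hypothesis is shown to be needed.

## 2. The controlled process

We recall the model of [6, section 2]. Functions and kernels are Borel unless stated otherwise. We write $\|\cdot\|$ for the supremum norm, $I_\Gamma$ for an indicator function, $\eta(F)=\int F\,d\eta$, and $QW=\int W\,dQ$. A term carrying the factor $e^{-\infty}$ is zero, and $\inf\emptyset=+\infty$.

### 2.1. Parameters of the model

- The state space $\mathbf X\subset\mathbb R^d$ is open, and $\phi$ is the flow of a Lipschitz vector field on $\mathbb R^d$. The active boundary is $\mathbf\Xi=\partial\mathbf X\cap\bigcup_{t>0}\phi(\mathbf X,t)$, and $\overline{\mathbf X}=\mathbf X\cup\mathbf\Xi$.
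- For $y\in\overline{\mathbf X}$, let $t^*(y)=\inf\{t\ge0:\phi(y,t)\in\mathbf\Xi\}$. On $\mathbf X$ this is the exit time from $\mathbf X$, and on $\mathbf\Xi$ it is zero.
- The action space $\mathbf A$ is a Borel space, partitioned into Borel sets $\mathbf A^g$ and $\mathbf A^i$. The set $\mathbf A(y)$ of feasible actions lies in $\mathbf A^g$ for $y\in\mathbf X$ and in $\mathbf A^i$ for $y\in\mathbf\Xi$.
- The set $\mathbf K=\{(y,a):y\in\overline{\mathbf X},\ a\in\mathbf A(y)\}$ is Borel and contains the graph of a Borel function defined on $\overline{\mathbf X}$. Its parts above $\mathbf X$ and $\mathbf\Xi$ are $\mathbf K^g$ and $\mathbf K^i$.
- The jump rate is a function $\lambda\ge0$ on $\mathbf K^g$, and $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$. On $\mathbf K^g$ we put $qW=\lambda(QW-W)$.

A function on $\overline{\mathbf X}$ is also regarded as a function on $\mathbf K$ that does not depend on the action. We give $\overline{\mathbf X}=\mathbf X\sqcup\mathbf\Xi$ and $\mathbf K=\mathbf K^g\sqcup\mathbf K^i$ the *disjoint union topologies*. Thus continuity and semicontinuity always refer to the two pieces separately.

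Let $\mathbb A(\overline{\mathbf X})$ be the set of bounded functions $W$ on $\overline{\mathbf X}$ that are absolutely continuous along the flow, so that for some function $\mathcal XW$ on $\mathbf X$
$$W(\phi(x,t))=W(x)+\int_0^t\mathcal XW(\phi(x,s))\,ds\qquad(x\in\mathbf X,\ t\in[0,t^*(x)]\cap\mathbb R).$$
A *test function* is such a $W$ together with a bounded choice of $\mathcal XW$.

### 2.2. Strategies and construction of the process

The process starts at $X_0=x_0\in\mathbf X$ at time $T_0=0$. It has sojourn times $\Theta_n$, jump times $T_n=\Theta_1+\dots+\Theta_n$, and post-jump locations $X_n$. For $T_n\le s<T_{n+1}$ its state is $\xi_s=\phi(X_n,s-T_n)$. Put $H_n=(X_0,\Theta_1,X_1,\dots,\Theta_n,X_n)$ and $T_\infty=\lim T_n$.

For a history $h$ ending at $x\in\mathbf X$, write $\tau=t^*(x)$ and $y_t=\phi(x,t)$. A strategy $u=(\pi_n,\gamma_n)_{n\ge0}$ consists of stochastic kernels $\pi_n(da|h,t)$, carried by $\mathbf A(y_t)$ for $0<t<\tau$, and $\gamma_n(da|h)$, carried by $\mathbf A(y_\tau)$ when $\tau<\infty$. The set of strategies is $\mathcal U$. Let
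$$\Lambda_t=\int_0^t\!\int\lambda(y_s,a)\,\pi_n(da|h,s)\,ds .$$
Under $\mathbb P^u_{x_0}$, the law of $(\Theta_{n+1},X_{n+1})$ given $H_n=h$ is, on $]0,\infty[\times\mathbf X$,
$$I_{\{t<\tau\}}e^{-\Lambda_t}\!\int\!\lambda(y_t,a)Q(dy|y_t,a)\pi_n(da|h,t)\,dt+I_{\{\tau<\infty\}}e^{-\Lambda_\tau}\delta_\tau(dt)\!\int\! Q(dy|y_\tau,a)\gamma_n(da|h).\tag{1}$$
Any remaining mass corresponds to $\Theta_{n+1}=\infty$, in which case there are no further jumps.

A strategy is *stationary* if $\pi_n(\cdot|h,t)=\sigma(\cdot|y_t)$ and $\gamma_n(\cdot|h)=\sigma(\cdot|y_\tau)$ for a stochastic kernel $\sigma$ with $\sigma(\mathbf A(y)|y)=1$ on $\overline{\mathbf X}$. It is *nonrandomized stationary* if $\sigma(\cdot|y)=\delta_{\varphi(y)}$ for a Borel function $\varphi$.

## 3. Optimization problems and assumptions

### 3.1. The control problem and the linear program

Fix a discount rate $\alpha>0$. The *occupation measure* of $u\in\mathcal U$ is the measure on $\mathbf K$ defined by
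$$\begin{aligned}\eta_u(F)=\mathbb E^u_{x_0}\sum_{n\ge0}\Big[&\int_{T_n}^{T_{n+1}}e^{-\alpha s}\int F(\xi_s,a)\,\pi_n(da|H_n,s-T_n)\,ds\\&+e^{-\alpha T_{n+1}}I_{\{\xi_{T_{n+1}-}\in\mathbf\Xi\}}\int F(\xi_{T_{n+1}-},a)\,\gamma_n(da|H_n)\Big].\end{aligned}\tag{2}$$

For $j=0,\dots,p$, the cost $C_j:\mathbf K\to\mathbb R$ equals a running cost $C_j^g$ on $\mathbf K^g$ and a boundary cost $C^i_j$ on $\mathbf K^i$. Each of $C_j^g$, $C_j^i$ is assumed to be bounded below or bounded above. The discounted criteria are
$$\mathcal V_j(u,x_0)=\eta_u(C_j),$$
with the convention $\infty-\infty=+\infty$. Lemma 4.3 will show that $\eta_u$ is finite and $T_\infty=\infty$ almost surely, so by Fubini's theorem these are the criteria in [6, (7)].

Given real numbers $B_1,\dots,B_p$, let $\mathcal U^f$ be the set of strategies with $\mathcal V_j(u,x_0)\le B_j$ for $1\le j\le p$. The *constrained problem* is to minimize $\mathcal V_0(u,x_0)$ over $\mathcal U^f$.

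For a test function $W$, define
$$LW=\alpha W-\mathcal XW-qW\ \text{ on }\mathbf K^g,\qquad LW=W-QW\ \text{ on }\mathbf K^i .$$

**Definition 3.1.** A finite measure $\eta$ on $\mathbf K$ is *admissible* if $\eta(LW)=W(x_0)$ for every test function $W$. Let $\mathbb M$ be the set of admissible measures with $\eta(C_j)\le B_j$ for $1\le j\le p$. The linear program $\mathbb{LP}$ is to minimize $\eta(C_0)$ over $\mathbb M$.

These are Definitions 6.5 and 6.13 of [6], with the pair $(\eta^g,\eta^i)$ written as one measure.

### 3.2. Assumptions

We keep the labels of [6]. Each condition below is implied by the one with the same label there. In particular, inequality (9) of [6] is omitted from (A3), since we do not need it.

**Assumption A.**

- (A1) $\lambda\le K$ for a constant $K\ge0$.
- (A2) There are $\varepsilon_1>0$ and $\varepsilon_2\in[0,1[$ such that $Q(\{t^*>\varepsilon_1\}|z,a)\ge1-\varepsilon_2$ for all $(z,a)\in\mathbf K^i$.
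- (A3) There are $c>-\alpha$, a bounded function $b$, and a positive $v\in\mathbb A(\overline{\mathbf X})$ such that $\mathcal Xv+cv+qv\le b$ on $\mathbf K^g$ and $v-Qv\ge c+\alpha$ on $\mathbf K^i$.

**Assumption B.**

- (B1) Each $\mathbf A(y)$ is compact.
- (B2) $Q$ is weakly continuous.
- (B3) $\lambda$ is continuous.
- (B4) $\phi$ is continuous.
- (B5) $t^*$ is continuous, with values in $[0,\infty]$.

**Assumption C.**

- (C1) The multifunction $y\mapsto\mathbf A(y)$ is upper semicontinuous.
- (C2) $C_0$ is bounded and lower semicontinuous.

**Assumption D.**

- (D1) The multifunction $y\mapsto\mathbf A(y)$ is lower semicontinuous.
- (D2) $C_0$ is bounded and upper semicontinuous.

*From now on, (A1) and at least one of (A2), (A3) are in force.* Conditions (C2) and D occur only in section 6.

## 4. Preliminary results

In this section we introduce the kernel $P$, construct the weight $g$, and show that occupation measures are admissible.

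Let $\beta=\alpha+K$. For bounded functions $f$ and $W$ on $\overline{\mathbf X}$, put
$$Rf(y)=\int_0^{t^*(y)}e^{-\beta t}f(\phi(y,t))\,dt+e^{-\beta t^*(y)}f(\phi(y,t^*(y))),$$
$$SW=\lambda QW+(K-\lambda)W\ \text{ on }\mathbf K^g,\qquad SW=QW\ \text{ on }\mathbf K^i,$$
and let $Pf=S(Rf)$. By (A1), $R$, $S$, and $P$ are *positive* kernels of bounded mass.

**Lemma 4.1.** *For every bounded $f$, the function $Rf$ is a test function, with $\mathcal XRf=\beta Rf-f$, and*
$$L(Rf)=f-Pf.\tag{3}$$

*Proof.* Let $W=Rf$. For $x\in\mathbf X$ and finite $t\le t^*(x)$, the flow property gives
$$e^{-\beta t}W(\phi(x,t))=W(x)-\int_0^te^{-\beta s}f(\phi(x,s))\,ds,$$
which proves the first claim. On $\mathbf K^g$ we obtain $LW=f-KW-qW=f-SW$. On $\mathbf K^i$ we have $W=f$, so again $LW=f-SW$. ∎

**Lemma 4.2.** *There is a bounded function $g\ge1$ on $\overline{\mathbf X}$ with $g-Pg\ge1$ on $\mathbf K$. Under (A2), it can be chosen constant on $\mathbf X$ and constant on $\mathbf\Xi$.*

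*Proof.* We first find a bounded $f\ge0$, vanishing on $\mathbf X$, such that $f-Pf\ge1$ on $\mathbf K^i$.

Suppose (A2) holds. Since $RI_{\mathbf\Xi}=e^{-\beta t^*}$, on $\mathbf K^i$ we have
$$I_{\mathbf\Xi}-PI_{\mathbf\Xi}=Q(1-e^{-\beta t^*})\ge(1-\varepsilon_2)(1-e^{-\beta\varepsilon_1})>0 .$$
Hence a multiple of $I_{\mathbf\Xi}$ will do.

Suppose (A3) holds. Then $\mathcal Xv\le M:=\|b\|+(|c|+K)\|v\|$, so $\bar v=v+M/\beta$ satisfies $\mathcal X\bar v\le\beta\bar v$. Thus $e^{-\beta t}\bar v(\phi(x,t))$ is nonincreasing up to time $t^*(x)$, and $R(\bar vI_{\mathbf\Xi})\le\bar v$. On $\mathbf K^i$ it follows that
$$\bar v-P(\bar vI_{\mathbf\Xi})\ge\bar v-Q\bar v\ge c+\alpha>0 .$$
Hence a multiple of $\bar vI_{\mathbf\Xi}$ will do.

In both cases $0\le Rf\le\|f\|$, so $f-Pf\ge-K\|f\|$ on $\mathbf K^g$. The function $g_0=\beta I_{\mathbf X}+I_{\mathbf\Xi}$ satisfies $Rg_0=1$, so $g_0-Pg_0$ equals $\alpha$ on $\mathbf K^g$ and $0$ on $\mathbf K^i$. Therefore
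$$g=f+\alpha^{-1}(1+K\|f\|)\,g_0$$
satisfies $g-Pg\ge1$. Since $Pg\ge0$, we also have $g\ge1$. ∎

We fix this $g$, taking the first choice when (A2) holds, and put $w=Rg\ge0$ and $\kappa=1-1/\|g\|<1$. By Lemmas 4.1 and 4.2,
$$Lw=g-Pg\ge1,\qquad Pg\le\kappa g.\tag{4}$$
In particular, every admissible measure satisfies
$$\eta(\mathbf K)\le\eta(Lw)=w(x_0).\tag{5}$$

**Lemma 4.3.** *For every $u\in\mathcal U$, the measure $\eta_u$ is finite and admissible, and $T_\infty=\infty$ almost surely.*

*Proof.* Fix $n$ and a history $h$ ending at $x\in\mathbf X$. With the notation of (1) and $\rho_t=e^{-\alpha t-\Lambda_t}$, define
$$m_h(F)=\int_0^\tau\rho_t\int F(y_t,a)\,\pi_n(da|h,t)\,dt+\rho_\tau\int F(y_\tau,a)\,\gamma_n(da|h).$$
This is a measure on $\mathbf K$ of mass at most $1+1/\alpha$. Given $H_n=h$, the sojourn lasts beyond $t<\tau$ with probability $e^{-\Lambda_t}$. If $\tau<\infty$, it ends with a forced jump with probability $e^{-\Lambda_\tau}$. Hence the $n$th term of (2) is $\mu_n(F)=\mathbb E^u_{x_0}[e^{-\alpha T_n}m_{H_n}(F)]$, and $\eta_u=\sum_n\mu_n$.

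For a test function $W$, let $JW$ equal $\lambda QW$ on $\mathbf K^g$ and $QW$ on $\mathbf K^i$. Then $LW+JW$ equals $(\alpha+\lambda)W-\mathcal XW$ on $\mathbf K^g$ and $W$ on $\mathbf K^i$. Integrating the derivative of $t\mapsto\rho_tW(y_t)$ from $0$ to $\tau$ gives the first identity below, and (1) gives the second:
$$W(x)=m_h(LW+JW),\qquad\mathbb E^u_{x_0}\big[e^{-\alpha\Theta_{n+1}}W(X_{n+1})\,\big|\,H_n=h\big]=m_h(JW).$$
With $r_n(W)=\mathbb E^u_{x_0}[e^{-\alpha T_n}W(X_n)]$, they yield $r_n(W)=\mu_n(LW+JW)$ and $r_{n+1}(W)=\mu_n(JW)$. Consequently,
$$\sum_{n=0}^N\mu_n(LW)=W(x_0)-r_{N+1}(W),\qquad|r_{N+1}(W)|\le(K+1)\|W\|\,\mu_N(\mathbf K).\tag{6}$$

Taking $W=w\ge0$ and using $Lw\ge1$, we get $\eta_u(\mathbf K)\le w(x_0)$. Hence $\mu_N(\mathbf K)\to0$, and letting $N\to\infty$ in (6) gives $\eta_u(LW)=W(x_0)$ for every $W$. Finally, $\mathbb E^u_{x_0}[e^{-\alpha T_N}]=r_N(1)\to0$, so $T_\infty=\infty$ almost surely. ∎

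## 5. The constrained problem and the linear programming approach

We first identify the admissible measures with the occupation measures, and then show how to pass to a limit among them. The main theorem follows at once. We write $\widehat\eta$ for the marginal of $\eta$ on $\overline{\mathbf X}$.

Two textbook facts are used.

- A finite measure on a product of Borel spaces is the product of its first marginal and a stochastic kernel [11, Proposition D.8].
- On a locally compact separable metrizable space, a sequence of measures of bounded mass has a subsequence converging vaguely, that is, on continuous functions of compact support, to a finite measure. This follows from the Riesz and Banach–Alaoglu theorems.

**Proposition 5.1.** *For a finite measure $\eta$ on $\mathbf K$, the following are equivalent:*

(a) *$\eta=\eta_u$ for some $u\in\mathcal U$;*

(b) *$\eta$ is admissible;*

(c) *for every bounded $f$ on $\overline{\mathbf X}$,*
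$$\widehat\eta(f)=Rf(x_0)+\eta(Pf);\tag{7}$$

(d) *$\eta=\eta_u$ for some stationary $u$.*

*Proof.* Lemma 4.3 gives (a)⇒(b), identity (3) gives (b)⇒(c), and (d)⇒(a) is trivial.

Assume (c), and write $\eta(dy,da)=\widehat\eta(dy)\sigma(da|y)$. The Borel set where $\sigma(\mathbf A(y)|y)\ne1$ is $\widehat\eta$-null. On it, replace $\sigma$ by the Dirac mass at the value of a fixed Borel function whose graph lies in $\mathbf K$. Let $u$ be the stationary strategy defined by $\sigma$. By (2), $\eta_u(dy,da)=\widehat\eta_u(dy)\sigma(da|y)$, and $\eta_u$ satisfies (7) because (a)⇒(c).

Put $P_\sigma f(y)=\int Pf(y,a)\sigma(da|y)$ and $\zeta=\widehat\eta-\widehat\eta_u$. Subtracting the two equations (7) and iterating gives $\zeta(f)=\zeta(P_\sigma^nf)$ for all $n$. By (4), $|P^n_\sigma f|\le\kappa^n\|f\|g$, which tends to zero uniformly. Hence $\zeta=0$ and $\eta=\eta_u$. ∎

**Lemma 5.2.** *Under (B2)–(B5), $Pf$ is continuous on $\mathbf K$ for every bounded continuous $f$ on $\overline{\mathbf X}$.*

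*Proof.* Let $x_n\to x$ in $\mathbf X$. For every $t\neq t^*(x)$, the function $I_{\{t<t^*(\cdot)\}}f(\phi(\cdot,t))$ is continuous at $x$. By dominated convergence, the integral in $Rf(x_n)$ converges to the one in $Rf(x)$.

The boundary term converges as well. If $t^*(x)<\infty$, then $\phi(x_n,t^*(x_n))\to\phi(x,t^*(x))$ within $\mathbf\Xi$. Otherwise $e^{-\beta t^*(x_n)}\to0$. So $Rf$ is continuous on $\mathbf X$, and (B2)–(B3) give the continuity of $S(Rf)$. ∎

**Proposition 5.3.** *Suppose (A1), (A2), B, and (C1) hold. For every sequence of admissible measures there are a subsequence $(\eta_n)$ and an admissible measure $\eta$ such that*
$$\eta(F)\le\liminf_n\eta_n(F)\tag{8}$$
*for every lower semicontinuous $F$ on $\mathbf K$ that is bounded below.*

*Proof.* Each $\phi(\cdot,t)$ is a homeomorphism of $\mathbb R^d$, so $\mathbf\Xi$ is the intersection of a closed set and an open set. Hence $\overline{\mathbf X}$ is locally compact. The part of $\mathbf K$ above a compact subset of $\overline{\mathbf X}$ is compact. Indeed, if $y_n\to y$ and $a_n\in\mathbf A(y_n)$, then $\operatorname{dist}(a_n,\mathbf A(y))\to0$ by (C1), so a subsequence of $(a_n)$ converges to a point of $\mathbf A(y)$ by (B1). Thus $\mathbf K$ is locally compact, and a function of compact support on $\overline{\mathbf X}$ has compact support on $\mathbf K$.

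By (5), a subsequence $(\eta_n)$ converges vaguely to a finite measure $\eta$ on $\mathbf K$. A *nonnegative* lower semicontinuous $F$ is an increasing limit of nonnegative continuous functions of compact support, so (8) holds for such $F$.

Consider the finite signed measure on $\overline{\mathbf X}$ given by
$$\Delta(f)=\widehat\eta(f)-Rf(x_0)-\eta(Pf).$$
If $f\ge0$ is continuous with compact support, then $Pf$ is nonnegative and continuous by Lemma 5.2. Therefore
$$\widehat\eta(f)=\lim_n\widehat\eta_n(f)=Rf(x_0)+\lim_n\eta_n(Pf)\ge Rf(x_0)+\eta(Pf),$$
and so $\Delta$ is a nonnegative measure.

Under (A2), $g$ is constant on each piece of $\overline{\mathbf X}$, hence continuous. Then $Lw=g-Pg\ge1$ is continuous too, and (5) gives
$$\Delta(g)=\eta(Lw)-w(x_0)\le\liminf_n\eta_n(Lw)-w(x_0)=0 .$$
Since $g\ge1$, this forces $\Delta=0$. By Proposition 5.1, $\eta$ is admissible.

Finally, let $F\ge-k$ be lower semicontinuous, with $k\ge0$. Then $F+kLw$ is nonnegative and lower semicontinuous, so it satisfies (8). The term $kLw$ has the same integral $kw(x_0)$ under $\eta$ and under every $\eta_n$. Hence $F$ satisfies (8). ∎

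We can now prove the main theorem, which is Theorem 6.14 of [6].

**Theorem 5.4.**

(i) *Suppose (A1) and either (A2) or (A3) hold, and each of the costs $C_j^g$, $C_j^i$ is bounded below or bounded above. Then*
$$\inf_{\eta\in\mathbb M}\eta(C_0)=\inf_{u\in\mathcal U^f}\mathcal V_0(u,x_0).$$

(ii) *Suppose (A1), (A2), (B1)–(B5), and (C1) hold, and all the costs $C_j^g$, $C_j^i$ are lower semicontinuous and bounded below. If $\mathcal U^f\ne\emptyset$, then $\mathbb{LP}$ is solvable, and there is a stationary $u^*\in\mathcal U^f$ such that*
$$\eta_{u^*}(C_0)=\inf_{\eta\in\mathbb M}\eta(C_0)=\inf_{u\in\mathcal U^f}\mathcal V_0(u,x_0)=\mathcal V_0(u^*,x_0).$$

*Proof of item* (i). By Proposition 5.1 and the identity $\mathcal V_j(u,x_0)=\eta_u(C_j)$, we have $\mathbb M=\{\eta_u:u\in\mathcal U^f\}$. The two infima are therefore equal.

*Proof of item* (ii). The set $\mathbb M$ is nonempty. Apply Proposition 5.3 to a minimizing sequence in $\mathbb M$, and let $\eta$ be the resulting admissible measure. Inequality (8) for $C_1,\dots,C_p$ shows that $\eta\in\mathbb M$. For $C_0$ it shows that $\eta$ solves $\mathbb{LP}$. By Proposition 5.1, $\eta=\eta_{u^*}$ for a stationary $u^*$. This strategy is feasible, and item (i) gives the stated equalities. ∎

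*Remark 5.5.* Beyond Lemma 4.2, condition (A2) was used only for the continuity of $g$. Item (ii) therefore also holds with (A3) in place of (A2), provided $v$ is continuous on $\mathbf\Xi$.

## 6. The unconstrained problem and the dynamic programming approach

We now use the same weight to treat the problem without constraints, which is the subject of [6, Theorem 5.5 and Proposition 5.6]. In our notation, the Bellman–Hamilton–Jacobi equations (30)–(31) of [6] read
$$\inf_{a\in\mathbf A(y)}(C_0-LW)(y,a)=0\qquad(y\in\overline{\mathbf X}).\tag{9}$$

A *selector* of a subset of $\mathbf K$ is a function on $\overline{\mathbf X}$ whose graph lies in that subset. We use three standard results.

- Minimizing over $\mathbf A(y)$ preserves lower semicontinuity under (B1) and (C1), and preserves upper semicontinuity under (D1) [1, Lemmas 17.29 and 17.30].
- A Borel set with nonempty sections has a universally measurable selector [13, Theorem 18.1].
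- If these sections are also $\sigma$-compact, it has a Borel selector [13, Theorem 18.18].

**Theorem 6.1.** *Suppose (A1) and either (A2) or (A3) hold. Suppose also that either B and C hold (case I), or (B2)–(B5) and D hold (case II).*

(i) *Equation (9) has a unique solution $W$ among test functions. For every $x_0\in\mathbf X$,*
$$W(x_0)=\inf_{u\in\mathcal U}\mathcal V_0(u,x_0)=\max\{V(x_0):V\text{ a test function},\ LV\le C_0\}.$$

(ii) *In case I, a Borel selector attains the infimum in (9). It defines a nonrandomized stationary strategy that is optimal for all $x_0$.*

(iii) *In case II, for each $\delta>0$ the set $\mathbf K_\delta=\{C_0-LW<\delta\}$ has a universally measurable selector. It has a Borel selector if all the sets $\mathbf A(y)$ are $\sigma$-compact, or if all are relatively open in $\mathbf A^g$ or $\mathbf A^i$, as appropriate. Any Borel selector of $\mathbf K_\delta$ is $\delta\|w\|$-optimal for all $x_0$.*

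*Proof.* Let $\mathcal S$ be the set of bounded functions on $\overline{\mathbf X}$ that are lower semicontinuous in case I and upper semicontinuous in case II. It is complete for the distance $\|(f-f')/g\|$. Put
$$\mathfrak Bf(y)=\inf_{a\in\mathbf A(y)}(C_0+Pf)(y,a).$$
By Lemma 5.2 and monotone approximation by continuous functions, $P$ preserves both kinds of semicontinuity. So $\mathfrak B$ maps $\mathcal S$ into itself, and by (4) it is a contraction with constant $\kappa$. If $f$ is its fixed point, then $W=Rf$ solves (9) by (3).

By Lemma 4.3, every test function $V$ satisfies
$$\mathcal V_0(u,x_0)=V(x_0)+\eta_u(C_0-LV).\tag{10}$$
Thus $LV\le C_0$ implies $V(x_0)\le\inf_u\mathcal V_0(u,x_0)$.

Now let $W$ be any solution of (9). The Borel set $\mathbf K_\delta$ has nonempty sections, hence a universally measurable selector $\psi$. Starting from $\nu_0=R(\cdot|x_0)$, let $\eta_k$ be the image of $\nu_k$ under $y\mapsto(y,\psi(y))$, and let $\nu_{k+1}=\eta_kP$. By (4), $\eta_k(g)\le\kappa^kw(x_0)$, so $\eta=\sum_k\eta_k$ is finite. It satisfies (7) and is carried by $\mathbf K_\delta$.

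By Proposition 5.1, $\eta=\eta_u$ for some $u$, and (5) and (10) give $\mathcal V_0(u,x_0)\le W(x_0)+\delta w(x_0)$. Letting $\delta\to0$ proves the equalities in (i). They determine $W$ on $\mathbf X$, and (9) then determines it on $\mathbf\Xi$.

For (ii) and (iii), recall that $C_0-LW=C_0+Pf-f$. In case I the Borel set $\{C_0-LW=0\}$ has nonempty compact sections, so it has a Borel selector. This selector is optimal by (10).

In case II the sections of $\mathbf K_\delta$ are open in $\mathbf A(y)$, so they are $\sigma$-compact whenever the $\mathbf A(y)$ are. If instead the $\mathbf A(y)$ are relatively open, fix a sequence containing dense subsets of $\mathbf A^g$ and $\mathbf A^i$, and select its first term lying in the section. The last claim follows from (5) and (10). ∎

*Remark 6.2.* Theorem 5.5(ii) of [6] asserts a measurable $\delta$-optimal selector in case II without further conditions, by appeal to [2, Proposition 7.34], which concerns open graphs. If "measurable" means Borel, some further condition is needed.

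To see this, take a Borel set $E\subset\mathbb R^2$ with nonempty sections $E_x$ and no Borel selector [3]. Let $\mathbf X=\mathbb R$, with zero vector field, $\lambda=0$, and $Q(\cdot|x,a)=\delta_{x+1}$. Let $\mathbf A^g=\mathbb R\sqcup\{*\}$, $\mathbf A(x)=(E_x+\mathbb Q)\cup\{*\}$, and $C_0=I_{\{a=*\}}$. Every $\mathbf A(x)$ is dense in $\mathbf A^g$, so all the hypotheses of case II hold, and $W=0$.

For $\delta<1$, a Borel $\delta$-optimal selector $\psi$ would satisfy $\psi(x)\in E_x+\mathbb Q$. Subtracting the first rational $r$, in a fixed enumeration, for which $\psi(x)-r\in E_x$ would give a Borel selector of $E$, a contradiction. This issue does not affect Theorem 5.4.

## References

[1] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, Berlin, 2006.

[2] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

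[3] D. Blackwell, *A Borel set not containing a graph*, Ann. Math. Statist., 39 (1968), pp. 1345–1347.

[4] V. S. Borkar, *A convex analytic approach to Markov decision processes*, Probab. Theory Related Fields, 78 (1988), pp. 583–602.

[5] O. L. V. Costa and F. Dufour, *A linear programming formulation for constrained discounted continuous control for piecewise deterministic Markov processes*, J. Math. Anal. Appl., 424 (2015), pp. 892–914.

[6] O. L. V. Costa, F. Dufour, and A. B. Piunovskiy, *Constrained and unconstrained optimal discounted control of piecewise deterministic Markov processes*, SIAM J. Control Optim., 54 (2016), pp. 1444–1474.

[7] M. H. A. Davis, *Markov Models and Optimization*, Chapman & Hall, London, 1993.

[8] E. A. Feinberg and J. Huang, *Reduction of total-cost and average-cost MDPs with weakly continuous transition probabilities to discounted MDPs*, arXiv:1711.06803, 2017.

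[9] E. A. Feinberg, A. Jaśkiewicz, and A. S. Nowak, *Constrained discounted Markov decision processes with Borel state spaces*, arXiv:1806.00190, 2018.

[10] X. Guo and Y. Zhang, *A useful technique for piecewise deterministic Markov decision processes*, Oper. Res. Lett., 49 (2021), pp. 55–61.

[11] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*, Springer, New York, 1996.

[12] O. Hernández-Lerma and J. B. Lasserre, *Markov Chains and Invariant Probabilities*, Birkhäuser, Basel, 2003.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] T. G. Kurtz and R. H. Stockbridge, *Linear programming formulations of singular stochastic control problems: Time-homogeneous problems*, arXiv:1707.09209, 2017.

[15] R. F. Serfozo, *An equivalence between continuous and discrete time Markov decision processes*, Oper. Res., 27 (1979), pp. 616–620.

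[16] A. F. Veinott, Jr., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist., 40 (1969), pp. 1635–1660.

[17] J. Wessels, *Markov programming by successive approximations with respect to weighted supremum norms*, J. Math. Anal. Appl., 58 (1977), pp. 326–335.
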